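\documentclass[aps,reprint,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Exact classical and quantum query thresholds for structure learning of higher-order Markov random fields over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study structure learning of $r$-wise Markov random fields of degree $d$ when each sample may be queried only $q$ times. Statistically, $q=r$ is enough. We determine how many queries an efficient learner needs. For $d\ge5$, $3\le r\le d$, and suitable alphabet size and non-degeneracy constants depending only on $d$, polynomial time is achievable if and only if $q\ge d$ for classical queries, and if and only if $q\ge\lceil d/2\rceil$ for quantum queries. The necessity assumes $\mathsf{NP}\not\subseteq\mathsf{BQP}$. Under the same assumption, $(1-\varepsilon)d$ classical queries are insufficient for large $d$ over an alphabet that depends only on $\varepsilon$. Between the two thresholds, quantum queries to classical samples turn an NP-hard learning problem into a polynomial-time one. Such a separation also holds for binary variables when $r\ge4$ and $d\ge3r$.
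\end{abstract}

\maketitle

\section{Introduction}

A Markov random field (MRF) encodes the conditional independences of $n$ random variables in an undirected graph, and structure learning asks for this graph given independent samples. Suppose that every interaction involves at most $r$ variables and that the graph has degree at most $d$. Then $O(\log n)$ samples and time $\tilde O(n^r)$ suffice \cite{Bresler,KM,HKM}. Quantum algorithms have improved the exponent \cite{Reb,ZWL}. In particular, Zhao, Wan and Luo \cite{ZWL} reach time $\tilde O(n^{(r+1)/2})$ with quantum queries to the samples.

Ref.~\cite{ZWL} builds on the greedy algorithm of Hamilton, Koehler and Moitra \cite{HKM} because that algorithm works with \emph{partial observations}: it needs to see only a constant number $q$ of variables in each sample. This raises two questions. How small can $q$ be for an efficient learner? And can quantum queries give more than a polynomial speed-up in this setting?

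The constant in Ref.~\cite{HKM} is at least exponential in $d$. The exhaustive search of Bresler, Mossel and Sly \cite{BMS} uses marginals on at most $2d+1$ variables. At the other end, marginals on $r$ variables already determine the model. Montanari \cite{Montanari} and Bresler, Gamarnik and Shah \cite{BGS} showed that it is NP-hard to recover the parameters from the sufficient statistics alone. Their reductions do not supply marginals of higher order. For Ising models of width $\gamma$ and smallest coupling $\alpha$, Jayakumar et al.~\cite{JSVLM} proved that order $O(\gamma+\log(1/\alpha))$ is enough, and asked for the least order that permits efficient learning.

In this work we settle both questions for higher-order MRFs over large alphabets. The parameters $r$ and $d$, the alphabet size $K$ and the non-degeneracy parameters $\alpha,\beta$ are constants throughout. The lower bounds hold for suitable $\alpha,\beta$ and assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$. For classical computers, $\mathsf{NP}\not\subseteq\mathsf{BPP}$ is enough.
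\begin{enumerate}
\item For $d\ge5$, $3\le r\le d$ and some $K=2^{O(d^2)}$, polynomial-time learning needs exactly $d$ classical queries per sample, or exactly $\lceil d/2\rceil$ quantum queries per sample. Thus three variables at a time identify a $3$-wise model, but an efficient classical learner has to see as many variables as a whole neighbourhood contains.
\item For $r\ge3$, some $K=2^{O(1/\varepsilon^2)}$ and all large $d$, more than $(1-\varepsilon)d$ classical queries are needed. For binary variables with $r\ge3$ and $d\ge3r$, at least $\lfloor(d+r)/2\rfloor$ are needed.
\item At $q=\lceil d/2\rceil$, the quantum speed-up is therefore superpolynomial for the $3$-wise models of item 1, and for binary models with $r\ge4$ and $d\ge3r$. In both cases polynomially many samples with $q$ classical queries each contain enough information.
\item If each variable is revealed independently with probability $p=n^{-a}$, for a constant $a>0$, polynomial-time learning of the models in item 1 takes $p^{-d+o(1)}$ samples. Erasures at a constant rate were studied in Refs.~\cite{HKM,GKK}.
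\end{enumerate}

The algorithms are short consequences of Besag's pseudo-likelihood \cite{Besag} and of phase kickback \cite{CEMM}. The work lies in the lower bound. We construct a \emph{shield}: an arrangement of $m$ neighbours around a node, such that fewer than $m$ observations cannot tell an interaction with the node from an imitation applied behind the neighbours. A distant part of the MRF encodes a Boolean formula and uses such imitations to cancel true interactions, whose location reveals whether the formula is satisfiable. That part adapts known ideas. These are circuits embedded in MRFs \cite{BMV,RV}, phase gadgets \cite{Sly}, and the locally simulatable encodings used in zero-knowledge proofs and private circuits \cite{DFKNS,ISW}.

Section~\ref{sec:prelim} fixes the models and the access to samples. Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:lower} constructs the hard instances and proves the main results, and Section~\ref{sec:end} discusses what remains open.

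\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use $\I[\cdot]$ for an indicator. The restriction of a configuration $x$ to a set $I$ is $x_I$. Bits and spins take the values $\pm1$ unless stated otherwise. Distances between distributions are in total variation. Inner products and norms of functions refer to the uniform measure. A marginal of \emph{order} $q$ is the law of at most $q$ variables.

\subsection{Markov random fields}

As in Ref.~\cite{HKM}, each node has a known alphabet of size at most $K$, which we regard as a subset of $\mathbb Z_K$. An $r$-wise MRF is a distribution
\begin{equation}
P(x)\propto\exp\Big(\sum_{I\subseteq[n],\ 1\le|I|\le r}\theta^I(x_I)\Big).
\end{equation}
We use the unique canonical form, in which each tensor $\theta^I$ is \emph{centred}, that is, sums to zero along each coordinate. The hyperedges are the sets $I$ with $\theta^I\ne0$. Two nodes are adjacent if they share a hyperedge.

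\begin{defn}[Ref.~\cite{HKM}]
An MRF is $(\alpha,\beta)$-non-degenerate if all tensor entries are at most $\beta$ in absolute value, and the tensor of every maximal hyperedge has an entry of absolute value at least $\alpha$. The class $\cM(r,d,K,\alpha,\beta)$ consists of all such $r$-wise MRFs with degree at most $d$ and alphabets of size at most $K$.
\end{defn}

Put $\delta=K^{-1}\exp(-2^{d+1}\beta)$. In this class, each value of a node has probability at least $\delta$ given all other nodes.

\subsection{Data input}

A classical query to a sample $x$ returns one chosen entry $x_j$. A quantum query, as in Ref.~\cite{ZWL}, applies
\begin{equation}
Q_x:\ \ket{j}\ket{b}\mapsto\ket{j}\ket{b+x_j\bmod K}.
\end{equation}
Controlled and inverse applications also count as queries.

\begin{defn}
A learner has classical (or quantum) budget $q$ if it makes at most $q$ classical (or quantum) queries to each sample. It must output the graph with probability at least $2/3$ for every MRF in the class.
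\end{defn}

The choice of which sample to query is classical. Queries may be adaptive and may be interleaved between samples, and a quantum learner may keep quantum memory throughout. A classical budget includes the bounded queries of Ref.~\cite{HKM} as a special case.

\subsection{Quantum subroutines}

Two standard arguments show that quantum budget $q$ gives access to the marginals of order $2q$ and to nothing more.

\begin{lemma}[Phase kickback \cite{CEMM}]\label{lem:kick}
With classical budget $q$, or quantum budget $\lceil q/2\rceil$, all marginals of order $q$ can be estimated within $\zeta$, with probability $1-w$, from $O(n^q\zeta^{-2}\log(n/w))$ samples. The time per sample is polylogarithmic.
\end{lemma}
\begin{proof}
The classical case follows from Hoeffding's inequality. In the quantum case, it suffices by Fourier inversion to estimate $\E\prod_{j\in J}\omega^{a_jX_j}$ for $|J|\le q$, where $\omega=e^{2\pi i/K}$. Split $J$ into sets $J_0,J_1$ of size at most $\lceil q/2\rceil$ and prepare a control qubit in $\ket{+}$. A query whose target is a Fourier basis state produces the phase $\omega^{ax_j}$, for any chosen $j$ and $a$. Collect the phases $\omega^{-a_jx_j}$ for $j\in J_0$ on branch $0$, and the phases $\omega^{a_jx_j}$ for $j\in J_1$ on branch $1$. Both branches use the same $\lceil q/2\rceil$ queries. After uncomputing the work registers, measure the control in the Pauli $X$ or $Y$ basis. This gives an unbiased estimate of the real or imaginary part.
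\end{proof}

\begin{lemma}[Polynomial method \cite{BBCMW}]\label{lem:poly}
Suppose that the marginals of order $q$ of two distributions are within $\zeta$ of each other. Consider an algorithm that uses $M$ samples, with classical budget $q$ or quantum budget $\lfloor q/2\rfloor$. Its acceptance probabilities on the two distributions differ by at most $2M(nK)^q\zeta$.
\end{lemma}
\begin{proof}
Fix all samples but one. The acceptance probability is a sum of functions, each depending on at most $q$ entries of the remaining sample. For classical queries this follows by summing over transcripts. For quantum queries, each amplitude on each measurement branch is a sum of functions of at most $\lfloor q/2\rfloor$ entries. Hence the Fourier expansion of the acceptance probability has at most $(nK)^q$ characters, each involving at most $q$ entries. Its coefficients have modulus at most $1$, and the two means of each character differ by at most $2\zeta$. Now replace the samples one at a time.
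\end{proof}

\section{Learning the structure of MRFs from marginals}\label{sec:upper}

\subsection{A loss function of order $d$}

Fix a node $u$. A \emph{candidate} is a function
\[
\psi(a,x)=\sum_{I\subseteq S,\ |I|\le r-1}\vartheta^{\{u\}\cup I}(a,x_I),
\]
where $S\subseteq[n]\setminus\{u\}$ has at most $d$ elements, and the tensors are centred with entries in $[-\beta,\beta]$. Tensors that do not appear are taken to be zero. The true tensors containing $u$ form a candidate $\psi^*$. The pseudo-likelihood loss \cite{Besag} is
\begin{equation}\label{eq:loss}
\mathcal L(\psi)=\E\Big[\ln\sum_a e^{\psi(a,X)}\Big]-\E[\psi(X_u,X)].
\end{equation}
The first term does not involve $X_u$, so it needs a marginal of order $d$ only. The second term needs marginals of order $r$.

\begin{lemma}\label{lem:gap}
If some tensor entry of $\psi$ differs from that of $\psi^*$ by at least $\alpha/2$, then $\mathcal L(\psi)-\mathcal L(\psi^*)\ge c_0:=\frac12\delta^{2d+1}(\alpha/2^{r+1})^2$.
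\end{lemma}
\begin{proof}
Let $\Delta=\psi-\psi^*$. A tensor of $\Delta$ is recovered by averaging over the coordinates outside its index set, and subtracting the average along each of its own coordinates. This map has norm at most $2^r$ in the supremum norm. So $|\Delta(a,x)|\ge\alpha/2^{r+1}$ for some $a$ and some configuration $x$ of the at most $2d$ relevant nodes. This configuration has probability at least $\delta^{2d}$.

The difference of losses is the expected relative entropy between the conditional laws of $X_u$ defined by $\psi^*$ and $\psi$. By Taylor's theorem, the relative entropy at $x$ is half the variance of $\Delta(\cdot,x)$ under an intermediate law, whose probabilities are all at least $\delta$. Since $\sum_a\Delta(a,x)=0$, this variance is at least $\delta\sum_a\Delta(a,x)^2$.
\end{proof}

\subsection{Classical and quantum algorithms}

The algorithm is the same for both kinds of queries.
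\begin{enumerate}
\item Estimate all marginals of order $d$ accurately enough to determine every loss within $c_0/4$.
\item For each $u$ and $S$, take a net of candidates with mesh $c_0/8$ in the supremum norm. For each $u$, select the net point of least estimated loss over all $S$.
\item Join two nodes if both index a selected tensor that has an entry larger than $\alpha/2$ in absolute value.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $r\le d$, and fix any $K,\alpha,\beta$.
\begin{enumerate}
\item[(a)] The class $\cM(r,d,K,\alpha,\beta)$ can be learned in time $\tilde O(n^{d+1})$ with classical budget $d$, and also with quantum budget $\lceil d/2\rceil$.
\item[(b)] The graph is determined by estimates of the marginals of order $r$ with error $c_1/n$, for a constant $c_1>0$. Hence classical budget $r$ and polynomially many samples suffice if time is unrestricted.
\end{enumerate}
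\end{theorem}
\begin{proof}
(a) Step 1 is Lemma~\ref{lem:kick} with constant $\zeta$. The nets have constant size, so Step 2 examines $O(n^{d+1})$ candidates. The loss is $2$-Lipschitz in the supremum norm, so the selected candidate has loss at most $\mathcal L(\psi^*)+3c_0/4$. By Lemma~\ref{lem:gap}, all its entries have error less than $\alpha/2$. Step 3 therefore uses every maximal hyperedge, and no set whose true tensor is zero.

(b) Let $P,P'$ be members of the class with different graphs. We may assume that some maximal hyperedge of $P$ has tensor zero in $P'$. The chain rule and Lemma~\ref{lem:gap} give $D_{\rm KL}(P\|P')\ge c_0$. On the other hand,
\[
D_{\rm KL}(P\|P')+D_{\rm KL}(P'\|P)=\sum_I\sum_{x_I}\big(\theta^I(x_I)-\theta'^I(x_I)\big)\big(P(x_I)-P'(x_I)\big),
\]
and this sum has $O(n)$ nonzero terms. So some marginal of order $r$ differs by $\Omega(1/n)$.
\end{proof}

\section{Hardness below the threshold}\label{sec:lower}

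From a Boolean formula we will construct an MRF whose graph shows whether the formula is satisfiable. We will also construct an efficiently sampleable distribution with almost the same marginals of order $d-1$.

\subsection{Shields}

Consider a finite MRF given as a product of positive rational factors. A \emph{port} is an additional spin $y$ attached by a single factor $1+\frac12yb$, where $b$ is one bit of the state of some node. That node is the \emph{host} of the port. Ports count towards the degrees of their hosts, and they do not change the law of the nodes. A \emph{probe} is either the value of a node, or the value of a port together with that of its host.

\begin{defn}\label{def:shield}
A shield of strength $k$ is such an MRF with ports, together with a distinguished node called the centre, and a rational-valued function $g$ of the ports. The centre carries a uniformly distributed spin $\xi$, and
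\begin{equation}\label{eq:shield}
\E[(g-\xi)f]=0\quad\text{for every function $f$ of at most $k$ probes.}
\end{equation}
\end{defn}

Thus $g$ imitates $\xi$, although it depends only on the ports. Let $\mathrm{Maj}$ denote the multilinear extension of the majority function on $2k+1$ spins. If $k+1$ of its arguments equal the same $\xi\in\{\pm1\}$, its value is $\xi$ for all real values of the other arguments.

\begin{lemma}\label{lem:star}
A single uniform spin $\xi$ with $2k+1$ ports is a shield of strength $k$.
\end{lemma}
\begin{proof}
Take $g=\mathrm{Maj}(2y_1,\dots,2y_{2k+1})$. Given $\xi$ and any $k$ ports, the remaining variables $2y_i$ are independent with mean $\xi$. So the conditional mean of $g$ is $\xi$.
\end{proof}

Here the strength is about half the degree of the centre. The next two subsections raise it to the degree minus one.

\subsection{The core of a strong shield}

Let $1\le c<m$. Let $\Gamma$ be a loopless multigraph on $[m]$ with the following property:
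\begin{equation}\label{eq:joined}
\text{any two disjoint sets, of sizes at least $c$ and at least $\max(c,2)$, are joined by at least $10m$ edges.}
\end{equation}
The centre will have $m$ neighbours, with states $s=(s_1,\dots,s_m)$. For each \emph{colour} $\xi\in\{+,-\}$, the state $s_j$ contains a private bit $\sigma_j^\xi$ and one bit $\sigma_{j,e}^\xi$ for each edge $e$ at $j$. The weight of $(\xi,s)$ is
\begin{equation}\label{eq:Phi}
\Phi_\xi(s)=\prod_{j=1}^m(\lambda+a_\xi\sigma_j^\xi)\prod_{e=ij}\tau^{\,\I[\sigma_{i,e}^\xi=\sigma_{j,e}^\xi=-1]},\qquad a_+=2,\quad a_-=1.
\end{equation}
Each factor involves the centre and at most two of its neighbours. The parameters $\tau,\lambda$ are chosen below. Every private factor averages to $\lambda$, so $\sum_s\Phi_+(s)=\sum_s\Phi_-(s)$.

A \emph{pattern} is a pair $(U,F)$ of disjoint subsets of $[m]$ with $|U|\ge|F|+c$. It is \emph{thin} if $|U|=1$, which forces $c=1$ and $F=\emptyset$. Otherwise it is \emph{thick}. Let $\cP_\xi(U,F)$ be the space of real functions of $s$ that depend only on
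\begin{itemize}
\item the states $s_j$ with $j\notin U$, and
\item the bits $\sigma_{i,e}^\xi$ of colour $\xi$, where $i\in U$ and $e$ joins $i$ to $F$.
\end{itemize}
Let $\cP_\xi$ be the sum of these spaces over all thick patterns. Let $\cA$ be their sum over all thin patterns. It does not depend on the colour, and it is zero if $c>1$. Define
\[
\mathcal O=\{(A+P_+,\,A+P_-):\ A\in\cA,\ P_+\in\cP_+,\ P_-\in\cP_-\}.
\]
None of these spaces depends on $\tau$ or $\lambda$.

\begin{lemma}\label{lem:core}
There are rational numbers $\tau\in(1,2)$ and $\lambda\in(3,4)$, and a rational-valued function $G$, such that
\begin{equation}\label{eq:G}
\sum_{\xi,s}\Phi_\xi(s)\,(G(s)-\xi)\,O_\xi(s)=0\qquad\text{for all }(O_+,O_-)\in\mathcal O.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to make the map $T(O_+,O_-)=\Phi_+O_++\Phi_-O_-$ injective on $\mathcal O$. In that case $\sum_{\xi,s}\xi\Phi_\xi(s)O_\xi(s)$ is a linear functional of $T(O_+,O_-)$, and any $G$ representing it satisfies Eq.~(\ref{eq:G}). The system is rational, so $G$ can be taken rational.

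The minors of $T$ are polynomials in $(\tau,\lambda)$. If $T$ is injective at one real point, it is therefore injective at a rational point of any open rectangle. We use the point $(\tau,\lambda)=(-1,0)$. There $\Phi_+/\Phi_-=2^mR$, where $R\in\{\pm1\}$ is the product of all private bits and of the edge factors of both colours.

\emph{Step 1: a bound for two patterns.} Let $f\in\cP_+(U,F)$ and $f'\in\cP_-(U',F')$, where the patterns are not both thin. We claim that
\begin{equation}\label{eq:orth}
|\langle Rf,f'\rangle|\le2^{-5m}\|f\|\,\|f'\|.
\end{equation}
If some $j$ lies in $U\cap U'$, then neither function depends on $\sigma_j^+$, and $R$ is odd in this bit. The inner product is then zero. So assume that $U$ and $U'$ are disjoint.

At least one of the pairs $(U,\,U'\setminus F)$ and $(U\setminus F',\,U')$ has the sizes required in (\ref{eq:joined}), in some order. If both patterns are thick, this follows from $|U'\setminus F|+|U\setminus F'|\ge2c$. If $(U',F')$ is thin, then $F'=\emptyset$ and the second pair works. If $(U,F)$ is thin, the first pair works.

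Suppose that the first pair works, and choose $10m$ edges $e=ij$ with $i\in U$ and $j\in U'\setminus F$. The function $f$ does not depend on the bits $\sigma_{i,e}^+$, because $j\notin F$. The function $f'$ does not depend on the bits $\sigma_{j,e}^+$, because it sees no bits of colour $+$ in $U'$. Fix all other bits. Up to a sign, $R$ is now a Hadamard matrix of order $2^{10m}$, with $f'$ a function of the row and $f$ a function of the column. This matrix has operator norm $2^{5m}$, which gives the factor $2^{5m}/2^{10m}$ for the normalized inner product. The Cauchy--Schwarz inequality over the fixed bits proves Eq.~(\ref{eq:orth}). If the second pair works, argue in the same way with colour $-$.

\emph{Step 2: sums over patterns.} Each pattern space is spanned by monomials in the bits, and there are at most $3^m$ patterns. An element of $\cA$, $\cP_+$ or $\cP_-$ therefore splits into at most $3^m$ orthogonal pieces, each lying in one pattern space. It follows that
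\begin{equation}\label{eq:orth2}
|\langle Rf,f'\rangle|\le(3/32)^m\|f\|\,\|f'\|
\end{equation}
whenever $f$ and $f'$ lie in two different members of the list $\cA,\cP_+,\cP_-$.

\emph{Step 3: injectivity.} Let $(O_+,O_-)\in\mathcal O$ lie in the kernel of $T$, so that $O_-=-2^mRO_+$. The two functions have the same coefficients on the monomials outside $\cP_++\cP_-$. Call this common part $A_0$, and note that $A_0\in\cA$. The function $O_+$ is an orthogonal sum of $A_0$, an element of $\cP_+$ and an element of $\cA\cap\cP_-$. Likewise, $O_-$ is an orthogonal sum of $A_0$, an element of $\cP_-$ and an element of $\cA\cap\cP_+$. Equation~(\ref{eq:orth2}) applies to each of the nine pairs of pieces except $(A_0,A_0)$. Moreover, $\|A_0\|^2\le\|O_+\|^2=2^{-m}\|O_+\|\|O_-\|$. Hence
\[
\|O_+\|\|O_-\|=|\langle RO_+,O_-\rangle|\le\big(2^{-m}+8(3/32)^m\big)\|O_+\|\|O_-\|.
\]
The factor on the right is less than $1$ for $m\ge2$, so $O_+=O_-=0$.
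\end{proof}

\subsection{Reading the core through ports}

We now attach ports in such a way that one probe cannot bias the reading of a state $s_j$. This uses only two more neighbours for each $s_j$.

\begin{lemma}\label{lem:shield}
Let $\Gamma$ satisfy (\ref{eq:joined}). Suppose that each vertex has at most $D$ incident edges and at most $D'$ distinct neighbours. Then there is a $3$-wise shield of strength $m-c$ with alphabets of size at most $2^{2D+2}$. Its centre has degree at most $m$, and its other nodes have degree at most $\max(D'+3,5)$.
\end{lemma}
\begin{proof}
\emph{Construction.} Start from Eq.~(\ref{eq:Phi}), with the parameters of Lemma~\ref{lem:core}. For each $j$, write $s_j=(s_j^1,\dots,s_j^\ell)$ and add the following nodes, each with $\ell$ bits.
\begin{enumerate}
\item Add two nodes $w_1,w_2$, with the factor $\prod_i(1+\frac12s_j^iw_1^iw_2^i)$.
\item Hang three paths of $\ell$ new nodes from each of $w_1$ and $w_2$. Every edge $vv'$ of these paths, including the first, has the factor $\prod_i(1+\frac12v^iv'^i)$.
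\item Give the $i$-th new node of each path one port, attached to its $i$-th bit.
\end{enumerate}
These nodes and ports, together with $s_j$, form \emph{territory} $j$. The bounds on order, degrees and alphabets are immediate.

Summing out the new variables, starting from the ends of the paths, gives a constant. Hence $(\xi,s)$ has law proportional to $\Phi_\xi(s)$, and $\xi$ is uniform. Given $(\xi,s)$, the territories are independent. So are the $\ell$ bit positions within a territory, and they remain independent after conditioning on a probe.

\emph{Estimating $s_j$.} Given $w\in\{w_1,w_2\}$, the three ports $y_1,y_2,y_3$ for bit $i$ below $w$ are independent with mean $2^{-i-1}w^i$. Set
\[
\hat w^i=\mathrm{Maj}(2^{i+1}y_1,\,2^{i+1}y_2,\,2^{i+1}y_3),\qquad
\hat s_j^i=2\hat w_1^i\hat w_2^i,\qquad
e_j(a_j)=\prod_i\frac{1+a_j^i\hat s_j^i}{2},
\]
where $a_j$ ranges over the alphabet of $s_j$. Note that $\sum_{a_j}e_j(a_j)=1$.

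Consider one probe in territory $j$. By symmetry, assume that it is at $s_j$, at $w_1$, or below $w_1$. It meets at most one path. So, given $s_j,w_1,w_2$ and the probe, $\hat s_j^i$ has mean $2w_1^iw_2^i$. Given only $s_j,w_1$ and the probe, $w_2^i$ has mean $\frac12s_j^iw_1^i$. Therefore $\hat s_j^i$ has mean $s_j^i$ given $s_j$ and the probe.

For any function $f_j$ of territory $j$, put $k_j(s_j,a_j)=\E[f_j\,e_j(a_j)\mid s_j]$ and $\bar f_j(s_j)=\E[f_j\mid s_j]$. Independence of the bit positions gives
\begin{equation}\label{eq:one}
k_j(s_j,a_j)=\bar f_j(s_j)\,\I[a_j=s_j]\quad\text{if $f_j$ depends on at most one probe.}
\end{equation}

\emph{The strength.} Define $g=\sum_aG(a)\prod_je_j(a_j)$. Fix at most $m-c$ probes. Let $U$ be the set of territories with no probe, and $F$ the set of those with at least two. Counting the probes gives
\begin{equation}\label{eq:count}
|U|\ge|F|+c+\I[\text{the centre is probed}],
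\end{equation}
so $(U,F)$ is a pattern. By linearity we may take $f=f_0(\xi)\prod_jf_j$, where unprobed parts have the factor $1$. By Eq.~(\ref{eq:one}), $\E[(g-\xi)f]$ is proportional to $\sum_{\xi,a}\Phi_\xi(a)(G(a)-\xi)O_\xi(a)$, where
\[
O_\xi(a)=f_0(\xi)\prod_{j\notin F}\bar f_j(a_j)\ \sum_{s_F}\frac{\Phi_\xi(s_F,a_{[m]\setminus F})}{\Phi_\xi(a)}\prod_{j\in F}k_j(s_j,a_j).
\]
In the ratio, all factors that do not meet $F$ cancel. Hence $O_\xi\in\cP_\xi(U,F)$. If the pattern is thick, then $(O_+,O_-)\in\mathcal O$. If it is thin, Eq.~(\ref{eq:count}) shows that $F=\emptyset$ and that the centre is not probed. Then $O_+=O_-\in\cA$, so again $(O_+,O_-)\in\mathcal O$. In both cases the sum vanishes by Eq.~(\ref{eq:G}).
\end{proof}

\subsection{Hiding an interaction}

Take a shield of strength $k$ and an integer $h$ with $2\le h\le k$. Let $\rho$ be the law of $2h$ independent copies of the shield, with centres $\xi_i$ and functions $g_i$. Let $\Pi_0$ be the partition of $[2h]$ into $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$. Obtain $\Pi_1$ from it by exchanging $1$ and $h+1$. Write $\xi_B=\prod_{i\in B}\xi_i$ and $g_B=\prod_{i\in B}g_i$, and put $\kappa=\frac12(\max|g|)^{-h}$. Since $\E[g\xi]=1$, we have $\kappa\le\frac12$. Define
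\begin{equation}\label{eq:rhob}
\rho_b=\rho\cdot\prod_{B\in\Pi_b}\frac{(1+\kappa\xi_B)(1-\kappa g_B)}{1-\kappa^2},\qquad b\in\{0,1\}.
\end{equation}
The first factor is a true interaction between centres. The second is an imitation of the opposite interaction.

\begin{lemma}\label{lem:hide}
Both $\rho_0$ and $\rho_1$ are probability distributions, and any $k+h-1$ probes have the same law under them.
\end{lemma}
\begin{proof}
Both are positive. Consider the integral of a product $\prod_if_i$, where $f_i$ is a function of the probes in copy $i$. The density in Eq.~(\ref{eq:rhob}) is affine in each $g_i$. If copy $i$ has at most $k-1$ probes, we may replace $g_i$ by $\xi_i$. This follows from Eq.~(\ref{eq:shield}), with the centre as one additional probe. If it applies to every copy, the density becomes $1$. In particular, $\rho_b$ has total mass $1$.

Otherwise exactly one copy $i$ has at least $k$ probes, because $k+h-1<2k$. Let $B$ be its block. After the replacements in all other copies, the density is
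\[
1+\frac{\kappa^2\,\xi_i(\xi_i-g_i)+\kappa\,\xi_{B\setminus\{i\}}(\xi_i-g_i)}{1-\kappa^2}.
\]
Only the last term depends on $b$. If copy $i$ has exactly $k$ probes, this term contributes zero by Eq.~(\ref{eq:shield}). If it has more, at most $h-2$ probes lie elsewhere. Some copy in $B\setminus\{i\}$ is then unprobed, and its centre averages to zero.
\end{proof}

\subsection{Encoding a formula}

The weights $\prod_{B\in\Pi_b}(1-\kappa g_B)$ will be produced by counting the solutions of a system of constraints. The next lemma masks the system, in the spirit of Refs.~\cite{DFKNS,ISW}, so that a few of its variables reveal only a few ports. Let $\#\phi$ denote the number of satisfying assignments of a formula $\phi$.

\begin{lemma}\label{lem:encode}
Fix $q$, $N$ and positive integer-valued functions $W_0,W_1$ of the ports $y\in\{\pm1\}^N$. From a formula $\phi$ of length $t$ one can compute, in polynomial time, a quadratic polynomial $H(y,v)$ in $y$ and $N'$ further spins $v$, and a cover of these variables by sets called cells, with the following properties.
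\begin{enumerate}
\item[(a)] $H$ takes non-negative integer values, and $4H$ has integer coefficients bounded by $t^{O(1)}$. Each monomial of $H$ lies in a cell, and each cell contains at most one port.
\item[(b)] The zeros of $H$ are of two types. For each $y$ there are $ZW_0(y)$ zeros of type $0$ and $Z2^t\,\#\phi\,W_1(y)$ zeros of type $1$, where $Z\ge1$ does not depend on $y$. Given $y$, a uniform zero of type $0$ can be sampled in polynomial time.
\item[(c)] Under a uniform zero with given $y$ and given type, the joint law of any $q$ cells depends only on the ports in those cells. In particular, it does not depend on the type.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof we use $0/1$ variables. Build a circuit with input $(y,b,i,z,z')$, where $z$ is an assignment for $\phi$ and $z'$ has $t$ bits. It accepts if $i\in[W_b(y)]$ and one of the following holds: $b=0$ and $z,z'$ are zero, or $b=1$ and $z$ satisfies $\phi$. The type is $b$.

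Express acceptance by quadratic equations over $\mathbb F_2$. The \emph{hidden} variables are the inputs other than $y$, copies of the ports, and the gate values. There is one equation for each copy, one for each gate and one for the output. Every equation has a linear term in a hidden variable, and ports occur only in linear terms.

Replace each hidden variable by a sum of $2q+1$ new variables, called shares, and expand. Each equation becomes $M_1+\dots+M_\ell=0$ with $q<\ell=O(q^2)$. Each term $M_j$ is a constant, a port, a share, or a product of two shares. Introduce a mask $f_{jj'}=f_{j'j}$ for each pair of terms, and replace the equation by the $\ell$ equations
\begin{equation}\label{eq:cell}
M_j+\sum_{j'\ne j}f_{jj'}=0,\qquad j\in[\ell].
\end{equation}
On a connected graph, edge values with prescribed parities at the vertices exist exactly when these parities sum to zero. The number of solutions then depends only on the graph. So Eqs.~(\ref{eq:cell}) are solvable exactly when the original equation holds, and each accepted input has the same number $Z$ of extensions. A uniform extension is sampled by linear algebra.

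Next write each equation (\ref{eq:cell}) as integer linear equations with its own auxiliary bits. A product $aa'$ is the bit $e$ in $a+a'=e'+2e$. An integer is even exactly when it equals $\sum_{i\ge1}2^ie_i$ for some bits $e_i$. The auxiliary bits are uniquely determined. A cell consists of the variables of one equation (\ref{eq:cell}) and its auxiliary bits. Let $H$ be the sum of the squared defects of all the integer equations, rewritten in spins. This proves (a) and (b).

For (c), fix an accepted input and take a uniform extension. The $q$ cells contain at most $2q$ shares, and these are independent and uniform. Now condition on all shares. In each original equation, the terms outside the chosen cells form a non-empty complete graph. Hence every assignment of the masks in the chosen cells that satisfies their own equations extends to a full solution, always in the same number of ways. The visible masks are thus uniform subject to the visible equations. This description involves only the visible shares and ports.
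\end{proof}

\subsection{Reducing the degree}

Enforcing $H=0$ takes couplings that grow with $t$. We remove them by representing each spin by the phase of a planar ferromagnet. This is a version of the phase gadgets of Ref.~\cite{Sly}, with exponentially small error.

We use three standard facts about Ising models with no external field. For ferromagnets, every product of spins has non-negative mean. For ferromagnets, the mean of a spin increases with the boundary condition, and under the plus boundary condition it decreases as the domain grows. Both facts are in Chapter 3 of Ref.~\cite{FV}. Finally, a model on a planar graph with arbitrary couplings can be sampled in polynomial time \cite{Wilson,LMC}. This covers a square with prescribed boundary spins, since the boundary can be merged into one vertex.

Fix integers $E,L\ge1$. Let $\Lambda\subset\mathbb Z^2$ be the rectangle formed by a row of $E$ disjoint \emph{boxes}, each with $(2L+3)\times(2L+3)$ vertices, on top of a \emph{strip} of $L+1$ rows. Let $\nu$ be the Ising model on $\Lambda$ with free boundary, in which an edge has weight $1$ if its spins agree and $1/32$ otherwise. Call the latter edges \emph{broken}.

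Define the phase $Y$ as follows. If a path of equal spins crosses the strip from left to right, $Y$ is the spin at the lowest starting vertex of such a path. Otherwise $Y$ is the spin at the lower left corner. Then $Y$ changes sign under a global flip, so it is uniform.

Let $\eta$ be the mean of the middle spin of a box whose outer ring is all plus. The Peierls bound gives $1-\eta\le2\sum_{i\ge4}i(3/32)^i<0.01$.

\begin{lemma}\label{lem:phase}
Let $\bar\sigma$ be the conditional mean of the middle spin $\sigma_o$ of a box, given all spins outside the interior of that box. Then $|\bar\sigma|\le\eta$ and $\E_\nu|\bar\sigma-\eta Y|\le4|\Lambda|4^{-L}$.
\end{lemma}
\begin{proof}
The first claim is monotonicity. It gives $\E|\bar\sigma-\eta Y|=\eta-\E[\sigma_oY]$.

Fix $i$ edges, and let $\E'$ refer to the model with these edges deleted. The probability under $\nu$ that all of them are broken is at most
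\[
\frac{32^{-i}}{\E'\prod_{vv'}\frac12(1+\sigma_v\sigma_{v'})}\le16^{-i},
\]
where the product runs over the $i$ edges and we used the first fact. Call a configuration \emph{bad} if some self-avoiding dual path of length $L$ crosses only broken edges. There are at most $2|\Lambda|3^L$ such paths, so $\Pr[\text{bad}]\le2|\Lambda|4^{-L}$.

Suppose that the configuration is not bad. By planar duality, the strip has a crossing of equal spins. We claim that no connected set of spins $-Y$ has $\ell_\infty$-diameter at least $L$. Otherwise take a minimal set of broken edges separating such a set from the crossing of spin $Y$. This cut is a dual cycle, possibly through the outer face. If it had at most $L$ edges, each of the two sets would meet an uncut row or column. There would also be both an uncut row and an uncut column, so the two sets would remain connected. Hence the cut has more than $L$ edges, and the configuration is bad. This proves the claim.

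Now reveal all spins outside the interior of the box, which determines $Y$. Inside the box, reveal the clusters of spin $-Y$ that meet the ring, and their neighbours. The unrevealed region has boundary condition $Y$. If it contains $o$, the conditional mean of $\sigma_oY$ is at least $\eta$. If it does not, one of the clusters has diameter at least $L$, so the configuration is bad. Therefore $\E[\sigma_oY]\ge\eta-2\Pr[\text{bad}]$.
\end{proof}

Consider a distribution on \emph{plain} nodes $x$ and \emph{logical} spins $z_a$ of the form
\begin{equation}\label{eq:logical}
\mu(x,z)\propto\Psi(x)\prod_{e=1}^E\Big(1+\tfrac12\,\epsilon_e(x)\prod_{a\in e}z_a\Big).
\end{equation}
Each \emph{link} $e$ contains one or two logical spins. Its sign $\epsilon_e$ is either a constant or, when $|e|=1$, one bit of a plain node. Links may be repeated.

Define an MRF $\mu^\#$ by replacing each logical spin $a$ with a copy of $\nu$. In link $e$, substitute $\sigma_{a,e}/\eta$ for $z_a$, where $\sigma_{a,e}$ is the middle spin of box $e$ in copy $a$. All new spins have degree at most $5$.

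\begin{lemma}\label{lem:lift}
For some $L=O(E+t)$ there is a randomized map $\cK$, which does not depend on $\Psi$, with the following properties.
\begin{enumerate}
\item[(a)] The law $\cK\mu$ is within $2^{-t}$ of $\mu^\#$.
\item[(b)] Given the randomness of $\cK$, each output node depends only on one plain node, on one logical spin, or on the variables of one link factor.
\item[(c)] $\cK$ can be implemented within distance $\zeta$ in time polynomial in the output size and $1/\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map keeps $x$. For each $a$ it draws a configuration from $\nu$, and flips it if necessary so that its phase $Y_a$ equals $z_a$. Then, for each link $e$, it resamples the interiors of the one or two boxes used by $e$. It does so from their conditional law under $\mu^\#$, which depends only on their rings and on $\epsilon_e(x)$. This proves (b).

To resample, draw the interiors without the link factor and accept with probability equal to half that factor. The acceptance probability exceeds $1/5$. The number $\eta$ can be estimated by sampling, and an error in $\eta$ changes each resampling by a proportional amount. This proves (c).

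For (a), the two laws have the same conditional distribution on the resampled interiors. It remains to compare their marginals on the other variables. Take as reference the product of the normalized $\Psi$ and the copies of $\nu$. The two marginals have densities proportional to
\[
w=\prod_e\Big(1+\tfrac12\epsilon_e\prod_{a\in e}\frac{\bar\sigma_{a,e}}{\eta}\Big)
\qquad\text{and}\qquad
w'=\prod_e\Big(1+\tfrac12\epsilon_e\prod_{a\in e}Y_a\Big).
\]
Every factor lies in $[\frac12,\frac32]$. By Lemma~\ref{lem:phase} and telescoping, the distance is at most
\[
\frac{\E|w-w'|}{\E w}\le 3^EE\cdot\frac{4|\Lambda|4^{-L}}{\eta}.
\]
Since $|\Lambda|=O(EL^2)$, this is at most $2^{-t}$ for a suitable $L=O(E+t)$.
\end{proof}

\subsection{The reduction}

\begin{lemma}\label{lem:reduce}
Let $d\ge5$ and $2\le h\le\min(k,r)$. Suppose that there is an $r$-wise shield of strength $k$ with alphabets of size at most $K$, whose centre has degree at most $d-h+1$ and whose other nodes have degree at most $d$. Then there are $\alpha,\beta>0$ with the following property. Every formula $\phi$ of length $t$ gives an MRF $P_\phi\in\cM(r,d,K,\alpha,\beta)$ and a distribution $\cD_\phi$, on a common set of $t^{O(1)}$ nodes computable in polynomial time, such that:
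\begin{enumerate}
\item[(a)] two marked nodes are adjacent in $P_\phi$ if and only if $\phi$ is unsatisfiable;
\item[(b)] $\cD_\phi$ can be sampled within distance $\zeta$ in time polynomial in $t$ and $1/\zeta$;
\item[(c)] the marginals of order $k+h-1$ of $P_\phi$ and $\cD_\phi$ are within $O(2^{-t})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=k+h-1$. Let $x$ be the nodes and $y$ the ports of $2h$ copies of the shield. Choose integer-valued functions $W_b(y)$ proportional to $\prod_{B\in\Pi_b}(1-\kappa g_B)$, and apply Lemma~\ref{lem:encode}. Put $b=1$ if $\phi$ is satisfiable and $b=0$ otherwise. Define
\[
\mu(x,y,v)\propto\rho(x,y)\prod_{B\in\Pi_b}(1+\kappa\xi_B)\cdot9^{-(N'+t)H(y,v)}.
\]
For a monomial $\chi$ in spins, $3^{\pm\chi/2}$ is proportional to $1\pm\frac12\chi$. Since $4H$ has integer coefficients, $\mu$ has the form (\ref{eq:logical}), with logical spins $(y,v)$ and polynomially many links. Set $P_\phi=\mu^\#$.

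In $P_\phi$, a host is adjacent to one grid spin for each of its ports. Each centre gains $h-1$ neighbours. So the degree is at most $d$ and the order is at most $r$. The canonical tensors on the plain nodes come from a finite list that does not depend on $\phi$. The entries of all other nonzero tensors have absolute value between $\frac12$ and $2$. This gives $\alpha$ and $\beta$. Finally, $\ln(1+\kappa\xi_B)$ is a constant plus a nonzero multiple of $\xi_B$, and no other factor contains two centres. Hence centres $1$ and $2$ are adjacent exactly when $b=0$, which proves (a).

Let $\mu_i$ be the law obtained by drawing $(x,y)$ from $\rho_i$ and then a uniform zero of $H$ of type $i$. For $i=1$ this is defined only when $\phi$ is satisfiable. Under $\mu$, the event $H\ne0$ has probability $O(2^{N'}9^{-N'-t})$. If $b=1$, the zeros of type $0$ have probability $O(2^{-t})$. Conditioned on a zero of type $b$, the law $\mu$ is exactly $\mu_b$, by Lemma~\ref{lem:encode}(b) and Eq.~(\ref{eq:rhob}). By Lemma~\ref{lem:lift}(a), $P_\phi$ is therefore within $O(2^{-t})$ of $\cK\mu_b$.

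Set $\cD_\phi=\cK\mu_0$. The distribution $\rho_0$ is fixed and finite, and $\cK$ does not depend on $b$. So (b) follows from Lemmas~\ref{lem:encode}(b) and \ref{lem:lift}(c).

For (c), it remains to compare $\cK\mu_0$ with $\cK\mu_1$ when $b=1$. Fix $q$ output nodes. By Lemma~\ref{lem:lift}(b), each is a function of the randomness of $\cK$ and of either one probe or one cell. By Lemma~\ref{lem:encode}(c), the cells can be simulated from their ports, in the same way for both types. Each cell has at most one port. Thus the $q$ nodes are the same randomized function of at most $q$ probes in both cases. Lemma~\ref{lem:hide} shows that their laws coincide.
\end{proof}

\subsection{Main results}

\begin{defn}
A class of MRFs is hard at order $q$ if the following statements hold.
\begin{enumerate}
\item A randomized polynomial-time learner with classical budget $q$ implies $\mathsf{NP}\subseteq\mathsf{BPP}$.
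\item A quantum polynomial-time learner with classical budget $q$, or with quantum budget $\lfloor q/2\rfloor$, implies $\mathsf{NP}\subseteq\mathsf{BQP}$.
\item Under the randomized exponential time hypothesis (ETH) \cite{IPZ}, there is $c_2>0$ such that no randomized learner with classical budget $q$ runs in time $O(2^{n^{c_2}})$.
\end{enumerate}
\end{defn}

\begin{theorem}\label{thm:hard}
In each of the following cases there are $\alpha,\beta>0$, independent of $n$, such that $\cM(r,d,K,\alpha,\beta)$ is hard at order $q$.
\begin{enumerate}
\item[(a)] $r\ge3$, $d\ge5$, a suitable $K=2^{O(d^2)}$, and $q=d-1$.
\item[(b)] $r\ge3$, $0<\varepsilon<1$, a suitable $K=2^{O(1/\varepsilon^2)}$, $d\ge d_0(\varepsilon)$, and $q=\lfloor(1-\varepsilon)d\rfloor$.
\item[(c)] $r\ge3$, $d\ge3r$, $K=2$, and $q=\lfloor(d+r)/2\rfloor-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first supply shields for Lemma~\ref{lem:reduce} with $k+h-1\ge q$.

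(a) Take $h=2$ if $d$ is odd and $h=3$ if $d$ is even. Then $m=d-h+1$ is even and at least $4$. Let $\Gamma$ be the complete graph on $[m]$ minus a perfect matching, with each edge repeated $10m$ times. A vertex is adjacent to at least one of any two other vertices, so (\ref{eq:joined}) holds with $c=1$. Lemma~\ref{lem:shield} applies with $D\le10m^2$ and $D'+3=m+1\le d$. It gives strength $k=m-1\ge h$, and $k+h-1=d-1$.

(b) Take $h=2$, $m=d-1$ and $c=\lceil\varepsilon m/2\rceil$. Let $D$ be the least even integer that is at least $144/\varepsilon^2$. For all large $m$ there is a $D$-regular graph $\Gamma$ whose nontrivial eigenvalues are at most $3\sqrt D$ in absolute value \cite{Friedman}. By the expander mixing lemma \cite{HLW}, two disjoint sets of size $c$ are joined by at least $Dc^2/m-3c\sqrt D\ge18m$ edges. Lemma~\ref{lem:shield} gives $k=m-c$. For large $d$, the degree bounds hold, $k\ge2$, and $k+1=d-c\ge(1-\varepsilon)d$.

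(c) Take $h=r$ and use Lemma~\ref{lem:star} with $k=\lfloor(d-r)/2\rfloor\ge r$. Then $2k+1\le d-h+1$ and $k+h-1=q$.

Now suppose that a learner with one of the stated budgets runs in time $T=T(n)$, so that it uses at most $T$ samples. Given $\phi$, run it for $T$ steps on samples from $\cD_\phi$, each generated within distance $1/(100T)$. The samples are explicit strings, so quantum queries to them are implemented by circuits of polynomial size. Declare $\phi$ unsatisfiable if the output joins the two marked nodes. By Lemmas~\ref{lem:poly} and \ref{lem:reduce}, the answer is correct with probability at least
\[
\tfrac23-\tfrac1{100}-O\big(T(nK)^q2^{-t}\big).
\]
The total time is polynomial in $t$ and $T$. Polynomial $T$ gives the first two statements in the definition of hardness. For the third, let $n\le t^C$ and $c_2=1/(2C)$. Satisfiability is then decided in randomized time $2^{O(\sqrt t)}$, which contradicts ETH by the sparsification lemma \cite{IPZ}.
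\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:hard}(a) leave no gap, because $\lfloor(d-1)/2\rfloor=\lceil d/2\rceil-1$. Enlarging $K$ or $\beta$, or decreasing $\alpha$, only enlarges the class. This proves our main theorem.

\begin{theorem}[Exact thresholds]\label{thm:main}
Assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$. Let $d\ge5$ and $3\le r\le d$, and let $K$, $\beta$ and $1/\alpha$ be sufficiently large constants depending on $d$. Then $\cM(r,d,K,\alpha,\beta)$ can be learned in polynomial time
\begin{enumerate}
\item with classical budget $q$ if and only if $q\ge d$;
\item with quantum budget $q$ if and only if $q\ge\lceil d/2\rceil$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Quantum speed-up]
Let $q=\lceil d/2\rceil$. Consider the class of Theorem~\ref{thm:hard}(a) with $r=3$, or the binary class of Theorem~\ref{thm:hard}(c) with $r\ge4$. With quantum budget $q$, the class can be learned in polynomial time. With classical budget $q$, polynomially many samples suffice. However, a randomized learner with that budget needs superpolynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and time $2^{n^{\Omega(1)}}$ under randomized ETH.
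\end{corollary}
\begin{proof}
In the first case $r\le q\le d-1$. In the second, $r\le q\le\lfloor(d+r)/2\rfloor-1$. Apply Theorems~\ref{thm:upper} and \ref{thm:hard}.
\end{proof}

\begin{corollary}[Erasures]
Consider the class of Theorem~\ref{thm:hard}(a) with $r\le d$. Fix $a,\varepsilon>0$, and suppose that each entry of each sample is revealed independently with probability $p=n^{-a}$. Then $O(p^{-d}\log n)$ samples suffice in polynomial time, and $O(p^{-r}n^2\log n)$ suffice in unrestricted time. No randomized polynomial-time learner succeeds with $p^{-d+\varepsilon}$ samples unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and no quantum one does unless $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{corollary}
\begin{proof}
A set of $j$ nodes is fully revealed with probability $p^j$, independently of its values. The upper bounds follow from the Chernoff bound and the proof of Theorem~\ref{thm:upper}.

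For the lower bound, let $P_\phi$ have $n_0$ nodes. Pad $P_\phi$ and $\cD_\phi$ with independent uniform spins to a size $n=n_0^{O(1)}$ with $n^{a\varepsilon}\ge n_0^{d+1}$. The probability that some sample reveals at least $d$ of the original nodes is at most $p^{-d+\varepsilon}(n_0p)^d\le1/n_0$. For all other erasure patterns, the two data sets are within distance $n^{O(1)}2^{-t}$ by Lemma~\ref{lem:reduce}(c). The learner then decides satisfiability as before.
\end{proof}

\section{Discussion and conclusion}\label{sec:end}

For higher-order MRFs over large alphabets, and assuming $\mathsf{NP}\not\subseteq\mathsf{BQP}$, we have found the exact amount of partial observation that efficient structure learning requires. It is $d$ classical queries or $\lceil d/2\rceil$ quantum queries per sample. Quantum queries save only a factor of two, but this factor crosses the boundary between NP-hardness and polynomial time. The speed-up depends on the limit on queries per sample. With unrestricted access, the problem is solvable in classical polynomial time.

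Two points remain open. First, the exact threshold uses an alphabet that grows with $d$. For binary MRFs with $r\ge3$ and $d\ge3r$, we only place the classical threshold between $\lfloor(d+r)/2\rfloor$ and $d$. Second, the constant $\alpha$ in Theorem~\ref{thm:hard}(a,b) comes from a genericity argument, and we give no explicit bound on it. It would be useful to know how the thresholds change when all interactions are required to have comparable strength.

\end{document}
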